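\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mo}{M^{\circ}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vep}{\varepsilon}
\newcommand{\exend}{\hfill$\blacksquare$}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Universality of Gradient Play in Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient play in a continuous game depends on the costs and on the metric in which the players measure their steps. We determine what it owes to the costs alone. Suppose every strategy space has dimension at least two and the total dimension is at least five. For each game in an open dense set, we prove that every vector field homotopic to gradient play off the critical points is conjugate there to gradient play in some metric, by a diffeomorphism arbitrarily close to the identity. Thus the zeros and the homotopy class of the differential game form are the only constraints on the phase portrait. We characterize this universality by a controllability condition and give a second--order test for it. As a consequence, in such a game a differential Nash equilibrium is asymptotically stable under some dynamic in which every player moves downhill if and only if the game Jacobian has positive determinant. On compact strategy spaces, any such equilibrium can be made to attract almost every initial condition, while another dynamic of the same kind makes almost every trajectory recurrent. Examples show that these conclusions cannot be reached by linearization, and that they fail for potential games and for scalar strategies.
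\end{abstract}

\section{Introduction}
\label{sec:intro}

Agents that share a network, a market or a learning environment rarely compute an equilibrium. More often, each one observes the marginal effect of its own decision on its own cost and moves downhill. Whether an equilibrium predicts anything then depends on what such adjustments can do. We study this question for finitely many agents whose strategy spaces are finite--dimensional manifolds, without convexity assumptions.

Ratliff, Burden and Sastry~\cite{RBS} described local Nash equilibria intrinsically, in terms of the differential game form $\omega$ that collects the players' derivatives with respect to their own strategies. They showed that non--degenerate differential Nash equilibria are isolated and structurally stable, and in~\cite{RBSgen} that they are generic among local Nash equilibria. Their criterion for convergence of gradient play involves the spectrum of the derivative of $\omega$, and it is not intrinsic. Turning $\omega$ into a vector field takes a metric, and the spectrum depends on that choice~\cite{AKP}. Learning rates, natural gradients and other preconditioners are all choices of metric (see also~\cite{MS}). This leaves a basic question open: which features of gradient play belong to the game?

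Previous work gives partial answers. Monotonicity yields global convergence~\cite{Rosen}, while in general gradient play can avoid Nash equilibria and converge to other points~\cite{MRS}. State--dependent metrics can change the eigenvalues at selected equilibria~\cite{MZBZ}. For finite games, the natural adjustment dynamics~\cite{Swinkels} are homotopic to one another~\cite{DG}, and an equilibrium that is asymptotically stable under one of them has index $+1$~\cite{DR}. Hofbauer~\cite{Hofbauer} announced the converse for generic two--player finite games. Du~\cite{Du} recently proved it for generic symmetric two--player games, with a single improvement inequality for the whole population, by constructing a stable linearization. In another direction, learning dynamics can approximate arbitrary dynamical systems when the game is built to fit the system~\cite{AFP}. In contrast, we fix the game and determine all the phase portraits that it supports.

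We show that the homotopy obstruction is generically the only one. Let $X$ be any vector field that can be deformed into gradient play without creating zeros off the critical set of the game. Then, off that set, $X$ is exactly gradient play for some metric after a change of coordinates that moves points as little as we wish. Under a mild regularity condition, this holds if and only if any two nearby strategy profiles are joined by a nearby path along which every player moves downhill. We prove that this is the case for an open dense set of games, and for an open dense set of two--player zero--sum games. We require at least two strategy dimensions per player and at least five in total. The first restriction cannot be dropped. The second excludes only two players with two dimensions each, a case we leave open.

It follows that index $+1$ is sufficient as well as necessary for an equilibrium of a generic game to be stabilized by downhill adjustments, for any number of players. This includes equilibria that are linearly unstable in every metric. It also follows that a planner who can choose among the players' downhill directions can select any such equilibrium almost globally on a compact strategy space, without changing any cost.

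The idea that small improving moves in several dimensions may lead anywhere appears in Schofield's work on voting~\cite{Schofield} and in Leimar's ``Darwinian demon''~\cite{Leimar}; a discrete counterpart is studied in~\cite{JSST}. Those works concern individual paths, whereas we must fit all trajectories together into one autonomous flow. Our main theorem is an $h$--principle in the sense of Gromov~\cite{Gromov,EM}. Its central step is close in spirit to the theorem of Agrachev and Caponigro~\cite{AC} that a bracket--generating distribution on a compact manifold generates all diffeomorphisms isotopic to the identity. We do not use that theorem, since our constraint is one--sided and singular and there is no external clock.

In Section~\ref{sec:game} we formulate the problem and introduce a running example. Section~\ref{sec:char} proves the characterization of gradient play, and Section~\ref{sec:generic} shows that its hypotheses are generic. We apply it to stabilization and equilibrium selection in Section~\ref{sec:induce} and discuss its limits in Section~\ref{sec:discussion}. The standard results that we use are stated in the Appendix and cited as (A1)--(A6).

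\section{Game Formulation}
\label{sec:game}

There are $n\geq2$ players. Player $i$ chooses $u_i$ in a connected smooth manifold $M_i$ without boundary, of dimension $m_i$, and has a cost $f_i\in C^\infty(M,\R)$, where $M=\prod_iM_i$. Except in Example~\ref{ex:scalar}, we assume that
\begin{equation}
m_i\geq2\ \text{ for every } i,\qquad m=m_1+\cdots+m_n\geq5.
\label{eq:dim}
\end{equation}
Let $\omega_i$ be the $1$--form $\omega_i(v)=D_if_i(u)(v_i)$ for $v\in T_uM$. The \emph{differential game form} is $\omega=\sum_i\omega_i$. We write
\[
Z_i=\{u:\omega_i(u)=0\},\qquad Z=\bigcup_iZ_i,\qquad E=\bigcap_iZ_i,\qquad \Mo=M\setminus E.
\]
Points of $E$ are \emph{critical points}. For $i\neq j$, the mixed derivative $D^2_{ij}f(u)$ is a well--defined bilinear form on $T_{u_i}M_i\times T_{u_j}M_j$. At a critical point $p$, the \emph{game Jacobian} $D\omega(p)$ is the bilinear form with blocks $D^2_{ij}f_i(p)$, $1\le i,j\le n$; it is denoted $d\omega$ in~\cite{RBS}. As in~\cite{RBS}, $p$ is \emph{non--degenerate} if $D\omega(p)$ is invertible, and is a \emph{differential Nash equilibrium} if every $D^2_{ii}f_i(p)$ is positive definite. The \emph{index} $\ind(p)$ of an isolated critical point is the degree of $\omega/|\omega|$ on a small coordinate sphere around $p$. It equals the sign of $\det D\omega(p)$ when $p$ is non--degenerate.

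\begin{definition}
A \emph{playerwise metric} on an open subset of $M$ is a smooth Riemannian metric $g=g_1\oplus\cdots\oplus g_n$, where $g_i(u)$ is an inner product on $T_{u_i}M_i$. \emph{Gradient play} in the metric $g$ is the vector field $X_g=-g^{-1}\omega$, that is,
\[
\dot u_i=-g_i(u)^{-1}D_if_i(u),\qquad i=1,\dots,n.
\]
An \emph{improvement dynamic} is a smooth vector field $Y=(Y_1,\dots,Y_n)$ on $M$ such that, for every $i$, $Y_i=0$ on $Z_i$ and $\omega_i(Y)<0$ off $Z_i$.
\end{definition}

The preconditioner $g_i$ may depend on the whole profile $u$, as a player's own Hessian does. Gradient play for a playerwise metric on all of $M$ is an improvement dynamic.

We call two vector fields on $\Mo$ \emph{homotopic} if they are homotopic through nowhere--zero vector fields on $\Mo$. The condition $\omega(Y)<0$ is convex in $Y$. Hence all gradient plays and all improvement dynamics of a given game are homotopic to one another.

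For $u\notin Z$, the directions in which all players move downhill form a non--empty open convex cone
\[
K(u)=\{v\in T_uM:\ \omega_i(v)<0\text{ for all }i\}.
\]
An \emph{improvement path} is a smooth path in $M\setminus Z$ with velocity in $K$. A player's cost may rise along such a path, because the other players move too.

\begin{definition}
The game is \emph{locally controllable} if, for every connected open $U\subset M\setminus Z$ and all $u,u'\in U$, there is an improvement path in $U$ from $u$ to $u'$.
\end{definition}

On $Z_i$ player $i$ cannot move. The next condition says that this set is thin and that some other player can push the state off it.

\begin{definition}
The game is \emph{regular} if the following hold for every $i$.
\begin{itemize}
\item[(R1)] $D_if_i$ vanishes transversally, so that $Z_i$ is a submanifold of codimension $m_i$.
\item[(R2)] For each $u\in Z_i\setminus E$ there is $j$ with $\omega_j(u)\neq0$ and $D^2_{ij}f_i(u)\neq0$.
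\end{itemize}
\end{definition}

The following example is a multidimensional variant of the two--room thermal game of~\cite{RBS}.

\begin{example}[Four Zones]
\label{ex:zones}
Two agents each choose set--points in four zones, $x\in\R^4$ and $y\in\R^4$, with costs
\[
f_1=\tfrac12|x|^2-x^{\top}y,\qquad f_2=\tfrac12|y|^2-x^{\top}Cy,
\]
where $C=\mathrm{diag}(c_1,\dots,c_4)$ and every $c_a>1$. Then
\[
D\omega=\begin{bmatrix}I&-I\\-C&I\end{bmatrix},\qquad \det D\omega=\prod_{a=1}^4(1-c_a)>0.
\]
The game is regular. Its only critical point is the origin, a non--degenerate differential Nash equilibrium of index $+1$.

The origin is unstable under gradient play for every playerwise metric on $M$. Indeed, both diagonal blocks of $(D\omega)^{-1}$ equal the negative definite matrix $(I-C)^{-1}$. So $\tr\big((D\omega)^{-1}g(0)\big)<0$, and $g(0)^{-1}D\omega$ has an eigenvalue with negative real part.

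If $C=cI$, then no improvement dynamic makes the origin asymptotically stable. The weighted potential $P=\frac c2|x|^2+\frac12|y|^2-cx^\top y$ satisfies $dP=c\,\omega_1+\omega_2$, so it decreases along trajectories, and $P(x,x)<P(0,0)$ for $x\ne0$. We will see that the answer is reversed as soon as the $c_a$ are distinct.\exend
\end{example}

\section{Characterization of Gradient Play}
\label{sec:char}

In this section we show that a regular game is locally controllable exactly when gradient play realizes its whole homotopy class. We will keep the vector field fixed near $Z$, up to a positive factor, and modify it inside flow boxes. For this we need a starting metric whose orbits do not run inside $Z$. Call a playerwise metric $g$ on $M$ \emph{adapted} if $Z$ contains no non--constant orbit arc of $X_g$.

\begin{lemma}
\label{lem:adapted}
In a regular game, adapted metrics are dense among playerwise metrics on $M$ in the Whitney $C^\infty$ topology.
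\end{lemma}
\begin{IEEEproof}
Fix $i$. By (R2), $Z_i\setminus E$ is covered by countably many product charts, on each of which there are a player $j$ and a component $\zeta$ of $D_if_i$ with $\omega_j\neq0$ and $D_j\zeta\neq0$. Put $P_l=g_l^{-1}$. On such a chart, the Lie derivative $X_g^r\zeta$ depends only on the $(r-1)$--jet of $(P_1,\dots,P_n)$. Its terms of order $r-1$ are
\[
-\sum_l\big\langle D_l\zeta,\ D^{r-1}P_l(X_g,\dots,X_g)\,\omega_l\big\rangle .
\]
Since $X_g$, $D_j\zeta$ and $\omega_j$ are non--zero, this is a non--zero linear function of the derivatives of order $r-1$. The map from $m$--jets to $(X_g\zeta,\dots,X_g^{m+1}\zeta)$ is therefore a submersion, because its derivative is triangular. Its zero set has codimension $m+1$. By (A1), for a dense set of $g$ these $m+1$ functions have no common zero, on each chart and for each $i$. A non--constant orbit arc in $Z$ would have a subarc in some $Z_i\setminus E$ and in one of the charts, and all of the functions would vanish there.
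\end{IEEEproof}

For the rest of this section, the game is regular, $g$ is an adapted metric, and $d$ is its distance. A smooth vector field on $\Mo$ is \emph{admissible} if it lies in $K$ off $Z$ and is a positive multiple of $X_g$ on a neighborhood of $Z\cap\Mo$.

\begin{lemma}
\label{lem:metric}
Every admissible field $Y$ equals $X_{g'}$ for a playerwise metric $g'$ on $\Mo$, with $g'=g$ wherever $Y=X_g$.
\end{lemma}
\begin{IEEEproof}
We use the rank--two update familiar from quasi--Newton methods. Put $a=|Y|_g/|X_g|_g$, $v=-Y_i/a$ and $w=g_i^{-1}\omega_i$. Off $Z$ define
\[
(g_i')^{-1}=a\left(g_i^{-1}-\frac{w\otimes w}{\omega_i(w)}+\frac{v\otimes v}{\omega_i(v)}\right).
\]
By the Cauchy--Schwarz inequality, the first two terms together are positive semi--definite with kernel spanned by $\omega_i$. The third is positive semi--definite and positive on $\omega_i$. So the sum is positive definite, and $(g_i')^{-1}\omega_i=-Y_i$. Near $Z\cap\Mo$ we have $v=w$, so $g_i'$ extends smoothly as $g_i/a$. Where $Y=X_g$ we have $v=w$ and $a=1$.
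\end{IEEEproof}

The heart of the argument is that an admissible field can be modified inside a flow box so as to produce any prescribed map from the entrance to the exit. Let $k=m-1\geq4$, let $I$ be an open interval, and let $B=I\times\R^k$ have coordinates $(t,y)$. Suppose we are given a closed set $S\subset B$ and an open set $K\subset T(B\setminus S)$ with the following properties.
\begin{itemize}
\item[(B1)] $S$ is a finite union of submanifolds of codimension at least two, and contains no segment parallel to $\partial_t$.
\item[(B2)] Each fiber of $K$ is a convex cone containing $\partial_t$.
\item[(B3)] In every connected open $U\subset B\setminus S$, any point can be reached from any other by a path in $U$ with velocity in $K$.
\end{itemize}
An \emph{isotopy} of $\R^k$ will be compactly supported, parameterized by $\tau\in[0,1]$, and equal to the identity at $\tau=0$. Its \emph{speed} is the supremum of the norm of its velocity field.

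\begin{definition}
A diffeomorphism $h$ of $\R^k$ is \emph{realized in} an open interval $J\subset I$ if there are $t_-<t_+$ in $J$ and a diffeomorphism $\Psi$ of $B$ such that
\begin{itemize}
\item[(i)] $\Psi(t,y)=(t,y)$ if $t\leq t_-$ or $y$ is outside some compact set, and $\Psi(t,y)=(t,h(y))$ if $t\geq t_+$;
\item[(ii)] $\Psi_*\partial_t$ lies in $K$ on $B\setminus S$, and equals $\partial_t$ outside a compact subset of $B\setminus S$.
\end{itemize}
\end{definition}

If $\Psi_1,\Psi_2$ realize $h_1,h_2$ in disjoint intervals $J_1<J_2$, then $\Psi_2\circ\Psi_1$ realizes $h_2\circ h_1$ in any interval containing both.

A \emph{shear} is a compactly supported diffeomorphism of $\R^k$ that changes only one coordinate. Write $y=(s,z)\in\R\times\R^{k-1}$, where $s$ is that coordinate. A shear is \emph{forward} if it never decreases $s$. Shears can be factored along any partition of unity in $z$, with no smallness condition. Let $\sigma$ be a shear supported in $[-L,L]\times N_0$. Let $\rho_1,\dots,\rho_q\geq0$ be smooth functions of $z$ whose sum is at most $1$ and equals $1$ on $N_0$. Each $\sigma^{(j)}=\id+(\rho_1+\cdots+\rho_j)(\sigma-\id)$ is a shear, since on every line it is a convex combination of increasing diffeomorphisms. Hence
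\begin{equation}
\sigma=\sigma_q\circ\cdots\circ\sigma_1,\qquad \sigma_j=\sigma^{(j)}\circ(\sigma^{(j-1)})^{-1},\qquad \supp\sigma_j\subset[-L,L]\times\supp\rho_j.
\label{eq:factor}
\end{equation}
If $\sigma$ is forward, so is every $\sigma_j$.

\begin{proposition}
\label{prop:shear}
Let $J\subset I$ be an open interval, let $N\subset\R^{k-1}$ be open, and let $\Omega=(-L,L)\times N$. If $J\times\Omega$ is disjoint from $S$, then every shear $\sigma$ with compact support in $\Omega$ is realized in $J$.
\end{proposition}
\begin{IEEEproof}
The interval $J$ may be short while $\sigma$ moves points far. We cut $\sigma$ into thin tubes, squeeze each tube onto a path with velocity in $K$, and perform the shear along that path. The squeezing takes little time because the tubes are thin.

\emph{Step 1: slow isotopies.} Shrinking $J$ and $\Omega$, we may assume that $J\times\Omega$ has compact closure in $B\setminus S$. Then there is $c>0$ such that $\partial_t+w\in K$ on $J\times\Omega$ for all $w\in\R^k$ with $|w|\leq c$. Let $\kappa_\tau$ be an isotopy supported in $\Omega$ with speed at most $b>0$. Then $\kappa_1$ is realized in every subinterval of $J$ of length greater than $b/c$: take $\Psi(t,y)=(t,\kappa_{\chi(t)}(y))$, where $\chi$ rises from $0$ to $1$ with $0\leq\chi'\leq c/b$. The same holds for $\kappa_1^{-1}$, since $\kappa_{1-\tau}\circ\kappa_1^{-1}$ has the same speed.

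\emph{Step 2: reduction to one thin tube.} Let $\supp\sigma\subset[-L_0,L_0]\times N_0$, with $L_0<L$ and $N_0\subset N$ compact. Let $\beta$ be the time--$2L$ map of a compactly supported non--negative multiple of $\partial_s$ in $\Omega$ that equals $\partial_s$ on $[-L_0,L_0]\times N_0$. Then $\beta$ and $\sigma\circ\beta$ are forward, and $\sigma=(\sigma\circ\beta)\circ\beta^{-1}$. The hypotheses are symmetric under $s\mapsto-s$, so it suffices to treat forward shears. We assume from now on that $\sigma$ is forward, enlarging $L_0$ and $N_0$ if necessary.

Put $q=2^{k-1}$ and divide $J$ into $3q$ equal intervals. Consider the open cubes $\delta e+(-\delta,\delta)^{k-1}$, $e\in\mathbb Z^{k-1}$. Choose $\delta>0$ so small that the cubes meeting $N_0$ lie in $N$, and
\begin{equation}
(1+\sqrt k)\,\delta/c<|J|/(3q).
\label{eq:delta}
\end{equation}
Cubes in the same class of $e$ modulo $2$ are disjoint. Take a partition of unity subordinate to the cubes and sum it over each class. Then~\eqref{eq:factor} writes $\sigma$ as a product of $q$ forward shears, each supported in a finite union of disjoint tubes $T=(-L,L)\times Q$, where $Q$ is one of the cubes. Give each factor three consecutive intervals $J^-<J^0<J^+$.

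Disjoint tubes can be treated simultaneously. So it suffices to realize, within these three intervals, a forward shear $\sigma$ supported in $[-L_0,L_0]\times Q$, by a map that is the identity for $y$ outside a compact subset of $T$.

\emph{Step 3: a path along the core.} Let $z_0$ be the center of $Q$, let $\ell(s)=(s,z_0)$ for $|s|\leq L_0$, and fix $t_0\in J^0$. By (B3) and (A3), we can approximate $s\mapsto(t_0,\ell(s))$ by a path
\[
\Gamma(s)=(\theta(s),\gamma(s))\in J^0\times T,\qquad \Gamma'(s)\in K,\qquad |\gamma(s)-\ell(s)|<\delta .
\]
Since $K$ is open, (A2) lets us assume that $\gamma$ is an embedding. The straight--line homotopy from $\ell$ to $\gamma$ lies in $T$ and has speed less than $\delta$. Because $k\geq4$, (A2) gives an isotopy $\kappa_\tau$ supported in $T$, of speed at most $\delta$, with $\kappa_1\circ\ell=\gamma$. Put $V=(\kappa_1)_*\partial_s$, and regard $V$ as a vector field on $B$ independent of $t$.

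Choose a vector field on $\R$ that is compactly supported in $J^0$ and positive on an interval containing $t_0$ and the range of $\theta$. Let $\vartheta_a$ be its flow. As $\gamma$ is embedded, there is a smooth function $a$ on $\R^k$ with $\vartheta_{a(\gamma(s))}(t_0)=\theta(s)$. The diffeomorphism $\Theta(t,y)=(\vartheta_{a(y)}(t),y)$ preserves the direction of $\partial_t$, and is the identity for $t$ outside a compact subset of $J^0$. It satisfies $\Theta(t_0,\gamma(s))=\Gamma(s)$, so $d\Theta(V)=\Gamma'(s)\in K$ at $(t_0,\gamma(s))$. By openness there are an interval $J'\subset J^0$ around $t_0$ and a neighborhood $O\subset T$ of the image of $\gamma$ such that
\begin{equation}
d\Theta(V)\in K\quad\text{at every point of }J'\times O.
\label{eq:tilt}
\end{equation}

\emph{Step 4: squeeze, shear, and release.} The set $\kappa_1^{-1}(O)$ contains $[-L_0,L_0]\times Q'$ for some small cube $Q'$ centered at $z_0$. Let $Q_0\subset Q$ be a compact cube centered at $z_0$ with $\supp\sigma\subset[-L_0,L_0]\times Q_0$. Contract this product linearly in $z$ toward $z_0$, at constant velocity, until it lies in $[-L_0,L_0]\times Q'$. Cutting off the velocity field extends the contraction to an isotopy $\nu_\tau$ supported in $T$. Its speed is at most $\sqrt k\,\delta$, however small $Q'$ is.

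The map $\hat\sigma=\nu_1\sigma\nu_1^{-1}$ is a forward shear supported in $[-L_0,L_0]\times Q'$. Put $\hat\sigma_\tau=\id+\tau(\hat\sigma-\id)$. Let $\chi$ be non--decreasing and pass from $0$ to $1$ within a compact subset of $J'$, and define
\[
\Phi(t,y)=\big(t,\ \kappa_1\hat\sigma_{\chi(t)}\kappa_1^{-1}(y)\big).
\]
Then $\Phi_*\partial_t=\partial_t+bV$, where the function $b\geq0$ vanishes outside $J'\times O$. For $\Psi=\Theta\Phi\Theta^{-1}$, the field $\Psi_*\partial_t$ is a positive multiple of $\Theta_*\partial_t+\Theta_*(bV)$. It lies in $K$ by (B2) and~\eqref{eq:tilt}. Moreover $\Psi$ is the identity for $y$ outside a compact subset of $T$, and equals $\Phi$ for $t$ outside a compact subset of $J^0$. So $\Psi$ realizes $(\kappa_1\nu_1)\,\sigma\,(\kappa_1\nu_1)^{-1}$ in $J^0$.

By Step~1 and~\eqref{eq:delta}, $\kappa_1\nu_1$ is realized in $J^-$ and its inverse is realized in $J^+$. The composition of the three maps is $\sigma$.
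\end{IEEEproof}

Next we allow the support to meet $S$ and pass to arbitrary isotopies.

\begin{proposition}
\label{prop:holonomy}
Under (B1)--(B3), the time--one map $h$ of every isotopy of $\R^k$ is realized in $I$.
\end{proposition}
\begin{IEEEproof}
Let $S_t=\{y:(t,y)\in S\}$. By Sard's theorem there is a countable dense set $\mathcal T\subset I$ such that, for $t\in\mathcal T$, the set $S_t$ is a finite union of submanifolds of codimension at least two in $\R^k$. Put $S^*=\bigcup_{t\in\mathcal T}S_t$.

We first choose good coordinates. For a map $F:\R^k\to\R^k$, consider the condition that $k$ distinct points lie in $S^*$ and their images lie on one line parallel to a coordinate axis. In the $k$--fold multijet space, this is a countable union of submanifolds of codimension at least $2k+(k-1)^2=k^2+1$. The $k$--tuples of points form a manifold of dimension $k^2$. By (A1), some diffeomorphism $F$ avoids the condition. The proposition is invariant under the change of coordinates $\id\times F$. So we may assume that every line parallel to an axis meets $S^*$ in a finite set.

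Let $\ell$ be such a line and $J\subset I$ an open interval. For each of the finitely many $y\in\ell\cap S^*$, the set $\{t:(t,y)\in S\}$ is closed and nowhere dense by (B1). Any $t\in\mathcal T\cap J$ outside these sets satisfies
\begin{equation}
(\{t\}\times\ell)\cap S=\emptyset .
\label{eq:free}
\end{equation}

Now let $\sigma$ be a shear supported in $[-L_0,L_0]\times N_0$, with $N_0$ compact, and let $L>L_0$. Since $S$ is closed, \eqref{eq:free} gives for each $z\in N_0$ a neighborhood $N_z$ and an open interval $J_z\subset J$ such that $J_z\times(-L,L)\times N_z$ misses $S$. Select a finite cover $N_1,\dots,N_q$ of $N_0$. Shrink the corresponding intervals until they are disjoint, and renumber so that $J_1<\cdots<J_q$. Factor $\sigma$ by~\eqref{eq:factor} with $\supp\rho_j$ compact in $N_j$. Proposition~\ref{prop:shear} realizes $\sigma_j$ in $J_j$. So every shear is realized in every interval $J$.

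It remains to see that $h$ is a finite product of shears. Subdividing the isotopy, we may assume $\sup\|Dh-\id\|<1$. Let $H_a(y)=(h^1(y),\dots,h^a(y),y^{a+1},\dots,y^k)$. Then $\sup\|DH_a-\id\|<1$, so $H_a$ is a compactly supported diffeomorphism. Each $H_a\circ H_{a-1}^{-1}$ is a shear, and $H_0=\id$, $H_k=h$.
\end{IEEEproof}

We return to the game. The next lemma shows that conjugacy to an admissible field survives a change of direction of definite size, independent of the conjugacy.

\begin{lemma}
\label{lem:step}
Let the game be locally controllable. Let $X',X''$ be smooth vector fields on $\Mo$ with $g(X',X'')>0$ that agree outside a compact subset of an open set $W\subset\Mo$. Suppose that $\varphi_*X'$ is admissible for some diffeomorphism $\varphi$ of $\Mo$. Then for every $\eta>0$ there is a diffeomorphism $\psi$, compactly supported in $W$ and moving points by less than $\eta$, such that $(\varphi\circ\psi)_*X''$ is admissible.
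\end{lemma}
\begin{IEEEproof}
Suppose first that $X''-X'$ is compactly supported in a flow box $B\cong I\times\R^k$, on which $X'$ is a positive multiple of $\partial_t$ and $dt(X'')>0$. Then $X''/dt(X'')=\Psi^0_*\partial_t$, where $\Psi^0(t,y)=(t,h_t(y))$ and $h_t$ is a compactly supported family equal to the identity near the lower end of $I$. Near the upper end, $h_t$ equals a fixed map $h$.

Put $S=B\cap\varphi^{-1}(Z)$ and pull the cones $K$ back by $\varphi$. Property (B1) follows from (R1) and~\eqref{eq:dim}, together with the facts that $g$ is adapted and that $\varphi_*X'$ is a positive multiple of $X_g$ near $Z$. Property (B2) follows from admissibility, and (B3) from local controllability. Let $\Psi$ realize $h$, by Proposition~\ref{prop:holonomy}. Then $\psi=\Psi\circ(\Psi^0)^{-1}$ is compactly supported in $B$. On $B$, the field $\psi_*X''$ is a positive multiple of $\Psi_*\partial_t$. Hence $(\varphi\circ\psi)_*X''$ is admissible. The same argument treats finitely many disjoint boxes at once.

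In general, each point has a chart $(t,y)$ in which both $X'$ and $X''$ lie in the convex cone $\Lambda=\{v:|v_y|<v_t\}$. Using a finite partition of unity, we can pass from $X'$ to $X''$ through convex combinations of the two, in a number of steps independent of $\eta$, each compactly supported in one such chart inside $W$. It suffices to treat one step.

Cover the chart by the open cubes of side $2r$ centered at the points $re$, $e\in\mathbb Z^m$, and take a subordinate partition of unity. We use only the cubes meeting $\supp(X''-X')$, with $r$ small. Consider a cube with center $(t_0,y_0)$ and any vector field with values in $\Lambda$. Its orbit arcs with $|t-t_0|<2r$ through the disc $\{t=t_0,\ |y-y_0|<2mr\}$ form a flow box. This box contains the closed cube and lies in the open ball of radius $3mr$ about the center. So boxes belonging to cubes in the same class of $e$ modulo $6m$ are disjoint.

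Pass from $X'$ to $X''$ one class at a time, applying the first part of the proof to the flow boxes of the current field. There are $(6m)^m$ classes, and each moves points by less than $6mr$ in the chart. The total displacement tends to zero with $r$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[Universality of Gradient Play]
\label{thm:main}
Consider a regular game satisfying~\eqref{eq:dim}, and let $g$ be an adapted metric. The following are equivalent.
\begin{itemize}
\item[(a)] The game is locally controllable.
\item[(b)] For every smooth vector field $X$ on $\Mo$ homotopic to $X_g$ and every continuous $\vep:\Mo\to(0,\infty)$, there are a playerwise metric $g'$ on $\Mo$ and a diffeomorphism $\varphi$ of $\Mo$ such that
\[
\varphi_*X=X_{g'}\qquad\text{and}\qquad d(\varphi(u),u)<\vep(u)\ \text{ for all }u\in\Mo .
\]
\end{itemize}
If these conditions hold and the homotopy is stationary near a closed set $A\subset\Mo$, then we can take $\varphi=\id$ and $g'=g$ near $A$. In particular, if the homotopy is stationary near $E$, then $\varphi$ and $g'$ extend to a diffeomorphism and a playerwise metric on all of $M$.
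\end{theorem}
\begin{IEEEproof}
Assume (a). Fix a proper continuous function $\varrho:\Mo\to\R$. Decreasing $\vep$, we may assume that $d(u',u)<\vep(u)$ implies $u'\in\Mo$ and $|\varrho(u')-\varrho(u)|<1$.

Let $(X_s)_{0\le s\le1}$ be a smooth homotopy from $X_g$ to $X$. Take a locally finite partition of unity on $\Mo$ with compact supports. For each of its functions $\rho$ there is an integer $N$ such that $g(X_s,X_{s'})>0$ on $\supp\rho$ whenever $|s-s'|\leq1/N$. Replace $\rho$ by $N$ copies of $\rho/N$, and enumerate the resulting partition as $\rho_1,\rho_2,\dots$. Put $s_j=\rho_1+\cdots+\rho_j$ and $X^j(u)=X_{s_j(u)}(u)$. Then $X^0=X_g$ and $g(X^{j-1},X^j)>0$. On each compact set, $X^j=X$ for large $j$. Choose a locally finite family of relatively compact open sets $W_j\supset\supp(X^j-X^{j-1})$, disjoint from $A$.

Start with $\varphi_0=\id$. Lemma~\ref{lem:step} gives inductively $\varphi_j=\varphi_{j-1}\circ\psi_j$, with $\psi_j$ compactly supported in $W_j$, such that $(\varphi_j)_*X^j$ is admissible. As $\varphi_{j-1}$ is uniformly continuous on $W_j$, we can arrange that
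\[
d(\varphi_j(u),\varphi_{j-1}(u))<2^{-j-1}\vep(u)\qquad\text{for all }u.
\]
On each compact set the sequence $\varphi_j$ is eventually constant. Its limit $\varphi$ is therefore an injective local diffeomorphism with $d(\varphi(u),u)<\vep(u)$. It is proper by the choice of $\vep$, so its image is open and closed. The manifold $\Mo$ is connected, because $E$ lies in the closed submanifold $Z_1$ of codimension at least two. Thus $\varphi$ is a diffeomorphism.

Near each point, $\varphi_*X$ agrees with $(\varphi_j)_*X^j$ for large $j$, so $\varphi_*X$ is admissible. Lemma~\ref{lem:metric} provides $g'$. Near $A$ we have $\varphi=\id$ and $\varphi_*X=X_g$, so $g'=g$ there.

Conversely, assume (b). Let $U\subset M\setminus Z$ be connected and open, and let $u,u'\in U$. Let $R^+$ be the set of points reachable from $u$ by improvement paths in $U$, and $R^-$ the set of points from which $u'$ is reachable in this way. Both are non--empty, and both are open by (A3). Take a short orbit arc of $X_g$ in $U$. An isotopy compactly supported in $U$ carries its initial point into $R^+$ and its final point into $R^-$. Let $X$ be the image of $X_g$ under the time--one map. Then $X$ is homotopic to $X_g$ and has an orbit arc in $U$ from $R^+$ to $R^-$. For small $\vep$, so does the field $X_{g'}$ given by (b). That arc is an improvement path, so $u'$ is reachable from $u$ in $U$.
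\end{IEEEproof}

Since all gradient plays are homotopic, the homotopy hypothesis in (b) describes the possible gradient plays completely, up to conjugacy on $\Mo$. The conjugacy preserves time, so each trajectory of $X$ is followed within $\vep$, for its whole duration, by a trajectory of gradient play.

When the homotopy is not stationary near $E$, the metric $g'$ may fail to extend to the critical points. We still obtain a smooth dynamic on all of $M$ by slowing down near them.

\begin{corollary}
\label{cor:top}
Let the game be regular and locally controllable. Let $X$ be a smooth vector field on $M$ with zero set $E$, homotopic to gradient play on $\Mo$. Then some homeomorphism of $M$ maps the oriented orbits of $X$ onto those of an improvement dynamic. It can be chosen arbitrarily close to the identity, fixing $E$ pointwise, and restricting to a diffeomorphism of $\Mo$.
\end{corollary}
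\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $\vep(u)\leq d(u,E)/2$. Then $d(\varphi(u),u)$ is at most both $d(u,E)$ and $d(\varphi(u),E)$. So $\varphi$ and $\varphi^{-1}$ extend continuously by the identity on $E$. Let $\{\rho_l\}$ be a locally finite partition of unity on $\Mo$ with compact supports. If the constants $a_l>0$ decrease fast enough, then $Y=\sum_la_l\rho_lX_{g'}$ converges in the space of smooth vector fields on $M$. The field $Y$ vanishes on $E$ and is a positive multiple of $X_{g'}$ on $\Mo$. So it is an improvement dynamic with the required orbits.
\end{IEEEproof}

\begin{remark}
Since $S^{m-1}$ is simply connected, all nowhere--zero vector fields on a solid torus $S^1\times D^{m-1}$ inside a coordinate ball of $\Mo$ are homotopic. Any such field therefore extends to a field homotopic to $X_g$ by a homotopy supported in the ball. In a regular, locally controllable game, the time--one map of any isotopy of $\R^{m-1}$ is thus conjugate to a return map of gradient play, for a playerwise metric on $M$ that equals $g$ outside the ball. Horseshoes and hyperbolic strange attractors can be placed anywhere.\exend
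\end{remark}

\section{Genericity}
\label{sec:generic}

We now show that local controllability is the typical case. The mechanism is that each player can move along its own indifference surface, and that such moves by different players do not commute.

Call a smooth vector field on $M\setminus Z$ \emph{neutral} if it is annihilated by every $\omega_i$. Let $\mathcal L(u)\subset T_uM$ be the span of the values at $u$ of the neutral fields and their iterated Lie brackets.

\begin{lemma}
\label{lem:bracket}
If $\mathcal L(u)\cap K(u)\neq\emptyset$ for every $u\in M\setminus Z$, then the game is locally controllable.
\end{lemma}
\begin{IEEEproof}
Let $U\subset M\setminus Z$ be connected and open, and let $u\in U$. By (A4), the orbit of $u$ under the neutral fields on $U$ is an immersed submanifold whose tangent space at $u$ meets $K(u)$. It therefore contains a short improvement path from $u$ to some $u'$. The point $u'$ is joined back to $u$ by finitely many arcs in $U$ of neutral fields.

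Add $\eta X_g$ to each of these fields, where $g$ is any playerwise metric and $\eta>0$ is small, and integrate backward from $u$ for the same times. This gives a piecewise smooth improvement path in $U$ that ends at $u$. Its initial point tends to $u'$ as $\eta\to0$. The set reachable from $u$ is open and contains $u'$, so $u$ is reachable from itself. By (A3), all points near $u$ can then both reach $u$ and be reached from $u$ within $U$. Mutual reachability is thus an equivalence relation on $U$ with open classes. Since $U$ is connected, there is only one class.
\end{IEEEproof}

This yields a test involving only second derivatives at one point. In a weighted potential game with weights $\lambda_i>0$, all the forms $\lambda_iD^2_{ij}f_i-\lambda_jD^2_{ij}f_j$ vanish. The test asks that they be far from vanishing, in the sense of rank.

\begin{proposition}
\label{prop:test}
Suppose that at $p\in M$, for every non--zero $\lambda\in[0,\infty)^n$, there are $i\neq j$ with
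\begin{equation}
\rank\big(\lambda_iD^2_{ij}f_i(p)-\lambda_jD^2_{ij}f_j(p)\big)\geq3 .
\label{eq:rank}
\end{equation}
Then the game is locally controllable on a product neighborhood of $p$. If the condition holds at every point, the game is locally controllable on $M$. Moreover, the game is regular near any non--degenerate critical point at which $D^2_{ij}f_i\neq0$ for all $i\neq j$.
\end{proposition}
\begin{IEEEproof}
The condition is open in $p$, since rank is lower semicontinuous and $\lambda$ can be restricted to the unit simplex. Suppose that it holds at $u\notin Z$ and that $\mathcal L(u)$ misses $K(u)$. Then the subspace $(\omega_1,\dots,\omega_n)(\mathcal L(u))$ of $\R^n$ misses the open negative orthant. By separation, there is a non--zero $\lambda\geq0$ such that $\alpha=\sum_l\lambda_l\omega_l$ annihilates $\mathcal L(u)$.

Let $H,G$ be neutral fields tangent to the factors $M_i,M_j$ respectively, with $i\ne j$. Since $\alpha(H)$ and $\alpha(G)$ vanish identically, the formula for the exterior derivative gives, at $u$,
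\[
0=\alpha([H,G])=-d\alpha(H,G)=\lambda_iD^2_{ij}f_i(H,G)-\lambda_jD^2_{ij}f_j(H,G).
\]
The values $H(u)$ and $G(u)$ range over hyperplanes in $T_{u_i}M_i$ and $T_{u_j}M_j$. A bilinear form that vanishes on a product of hyperplanes has rank at most two. This contradicts~\eqref{eq:rank}, so Lemma~\ref{lem:bracket} applies.

Near a non--degenerate critical point, each $D_if_i$ is a submersion in a product chart, which gives (R1). The non--vanishing of all the $D^2_{ij}f_i$ gives (R2).
\end{IEEEproof}

\addtocounter{example}{-1}
\begin{example}[Four Zones: Controllability]
Here $\lambda_1D^2_{12}f_1-\lambda_2D^2_{12}f_2=\lambda_2C-\lambda_1I$. If the $c_a$ are distinct, this matrix has rank at least three for every $\lambda\neq0$. So the game is locally controllable and Theorem~\ref{thm:main} applies. This is so even though the game is a sum of four independent scalar games, each of which has a weighted potential.\exend
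\end{example}

The rank test does not cover players with two--dimensional strategies. Longer brackets do.

\begin{theorem}[Genericity]
\label{thm:generic}
There is an open dense subset of $C^\infty(M,\R^n)$, in the Whitney $C^\infty$ topology, consisting of games that are regular, are locally controllable, and have only non--degenerate critical points. The same is true in the space of two--player zero--sum games.
\end{theorem}
\begin{IEEEproof}
Condition (R1) and non--degeneracy say that the $1$--jet of $f=(f_1,\dots,f_n)$ is transverse to finitely many closed submanifolds. If (R2) fails for player $i$ at $u$, there is a non--empty set $\mathcal P$ of players, with $i\notin\mathcal P$, such that $\omega_l(u)=0$ for $l\notin\mathcal P$ and $D^2_{ij}f_i(u)=0$ for $j\in\mathcal P$. These equations define a closed submanifold of the $2$--jet bundle, of codimension
\[
\sum_{l\notin\mathcal P}m_l+m_i\sum_{j\in\mathcal P}m_j>m .
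\]
By (A1), regularity and non--degeneracy hold on an open dense set. The same counts apply when $n=2$ and $f_2=-f_1$.

For controllability, work in a product chart. Fix $i\neq j$, two coordinates $x^1,x^2$ of player $i$, and two coordinates $y^1,y^2$ of player $j$. The fields
\[
H=\frac{\partial f_i}{\partial x^1}\,\partial_{x^2}-\frac{\partial f_i}{\partial x^2}\,\partial_{x^1},\qquad
G=\frac{\partial f_j}{\partial y^1}\,\partial_{y^2}-\frac{\partial f_j}{\partial y^2}\,\partial_{y^1}
\]
are neutral. At each point off $Z$, some choice of the four coordinates makes both non--zero. Put $F_0=G$ and $F_r=[H,F_{r-1}]$. These fields are tangent to $M_i\times M_j$.

For $r\geq1$, let $\equiv$ denote equality up to a polynomial in the derivatives of $f$ of order at most $r$. By induction,
\[
F_r\equiv D^rG(H,\dots,H)-D^rH(H,\dots,H,G).
\]
Differentiating the identities $\omega_i(H)=0$ and $\omega_j(G)=0$ a total of $r$ times then gives
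\begin{equation}
\omega_i(F_r)\equiv D^{r+1}f_i(H,\dots,H,G),\qquad \omega_j(F_r)\equiv-D^{r+1}f_j(H,\dots,H,G).
\label{eq:top}
\end{equation}
Where $H$ and $G$ are non--zero, the right--hand sides are independent linear functions of the derivatives of order $r+1$. On that open set of $(m+3)$--jets, the map to the $2\times(m+2)$ matrix with columns $(\omega_i(F_r),\omega_j(F_r))$, $1\leq r\leq m+2$, is therefore a submersion. Matrices of rank at most one have codimension $m+1$. So the jets with $H,G\neq0$ and rank at most one form a semialgebraic set of codimension at least $m+1$, and the same is true of its closure.

Cover $M$ by a locally finite family of compact subsets of product charts. Over each of these compact sets, take the union of the above closures for all choices of players and coordinates. The result is a closed subset of the jet bundle, contained in countably many submanifolds of codimension greater than $m$. By (A1), an open dense set of games avoids it. For such a game and $u\notin Z$, the image of $\mathcal L(u)$ under $(\omega_1,\dots,\omega_n)$ contains every coordinate plane of $\R^n$. It is therefore all of $\R^n$, and Lemma~\ref{lem:bracket} applies.

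In the zero--sum case, $df_1=\omega_1-\omega_2$ annihilates the neutral fields and hence their brackets. So $\omega_1(F_r)=\omega_2(F_r)$, and one of $\pm F_r$ lies in $K$ whenever $\omega_1(F_r)\neq0$. By~\eqref{eq:top}, the jets with $H,G\neq0$ and $\omega_1(F_r)=0$ for $1\leq r\leq m+1$ have codimension $m+1$. We conclude as before.
\end{IEEEproof}

\section{Inducing a Nash Equilibrium Without Incentives}
\label{sec:induce}

In~\cite{RBS}, a planner induces an equilibrium by adding incentives to the costs. Suppose instead that the planner leaves the costs alone and only recommends a downhill direction and a speed to each player. The planner is then choosing an improvement dynamic. We first determine which equilibria can be stabilized in this way.

\begin{theorem}[Local Stabilization]
\label{thm:index}
Let $p$ be an isolated critical point, and let the game be regular and locally controllable on a product neighborhood of $p$. Then $p$ is asymptotically stable for some improvement dynamic if and only if $\ind(p)=+1$. In particular, for the games of Theorem~\ref{thm:generic}, a differential Nash equilibrium $p$ can be stabilized if and only if $\det D\omega(p)>0$.
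\end{theorem}
\begin{IEEEproof}
Necessity is the classical argument~\cite{DR}. An improvement dynamic $Y$ is homotopic to gradient play, so $-Y$ has index $\ind(p)$ at $p$. By (A5), this index is $+1$ if $p$ is asymptotically stable.

Conversely, restrict the game to a product neighborhood that contains no other critical point, and identify it with $\prod_i\R^{m_i}$ so that $p=0$. If $\ind(p)=+1$, then $X(u)=-u$ is homotopic to gradient play on $\R^m\setminus\{0\}$, by (A5). Corollary~\ref{cor:top} gives an improvement dynamic $Y$ on this neighborhood with the same phase portrait as $X$. Let $\chi$ be a cutoff function supported in the neighborhood and equal to $1$ near $p$, and let $g$ be any playerwise metric on $M$. Then $\chi Y+(1-\chi)X_g$ is an improvement dynamic on $M$ for which $p$ is asymptotically stable.
\end{IEEEproof}

With Proposition~\ref{prop:test}, this gives a criterion whose hypotheses and conclusion involve only the matrix $D\omega(p)$. The signs of the players' own Hessians play no role in it. On Euclidean strategy spaces, the indices also determine everything globally.

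\begin{theorem}[Euclidean Strategy Spaces]
\label{thm:euclid}
Let $M_i=\R^{m_i}$, and let the game be regular and locally controllable, with finitely many critical points.
\begin{itemize}
\item[(i)] Let $X$ be any smooth vector field with zero set $E$ such that $-X$ has index $\ind(p)$ at each $p\in E$. Then a homeomorphism of $M$ maps the oriented orbits of $X$ onto those of an improvement dynamic.
\item[(ii)] If $E=\{p\}$ and $\ind(p)=+1$, then $p$ is globally asymptotically stable for some improvement dynamic.
\item[(iii)] If $E=\{p\}$ and $p$ is locally exponentially stable under gradient play for one playerwise metric on $M$, then it is globally asymptotically stable under gradient play for another.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The space $\R^m\setminus E$ is homotopy equivalent to a wedge of $(m-1)$--spheres, one around each point of $E$. By (A5), the homotopy class of a nowhere--zero field on it is determined by its indices. So (i) follows from Corollary~\ref{cor:top}, and (ii) is the case $X(u)=p-u$.

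For (iii), Lemma~\ref{lem:adapted} lets us assume that the given metric $g$ is adapted. The linearization $X_{\mathrm{lin}}$ of $X_g$ at $p$ has a strict quadratic Lyapunov function, which also decreases along $X_g$ near $p$. Let $\chi$ be a cutoff function with small support that equals $1$ on a ball around $p$. Then $p$ is globally asymptotically stable for $X=\chi X_g+(1-\chi)X_{\mathrm{lin}}$. The fields $X$ and $X_g$ agree on the ball and have no zeros outside it. Retracting $\R^m$ radially onto the ball shows that they are homotopic by a homotopy stationary on the ball. Theorem~\ref{thm:main} gives a diffeomorphism $\varphi$ of $M$ fixing $p$ and a playerwise metric $g'$ on $M$ with $X_{g'}=\varphi_*X$.
\end{IEEEproof}

\addtocounter{example}{-1}
\begin{example}[Four Zones: Global Stabilization]
Let the $c_a$ be distinct. By Theorem~\ref{thm:euclid}, some improvement dynamic makes the Nash equilibrium globally asymptotically stable. Yet the equilibrium is linearly unstable for every playerwise metric on $M$. So the metric in Theorem~\ref{thm:main} cannot always extend to the critical points, and Theorem~\ref{thm:index} cannot be proved by stabilizing the linearization of gradient play.\exend
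\end{example}

On a compact manifold no point is globally asymptotically stable. The planner can still achieve convergence from almost every initial condition, or prevent it from almost every initial condition.

\begin{theorem}[Compact Strategy Spaces]
\label{thm:compact}
Let $M$ be compact, and let the game be regular and locally controllable, with only non--degenerate critical points.
\begin{itemize}
\item[(i)] For every critical point $p$ with $\det D\omega(p)>0$, there is an improvement dynamic for which $p$ is asymptotically stable and its basin has full measure.
\item[(ii)] There is an improvement dynamic for which almost every point is recurrent. In particular, almost no trajectory converges.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The homeomorphism in Corollary~\ref{cor:top} preserves null sets, asymptotic stability and recurrence. So it suffices to construct, in each case, a smooth field $X$ with the stated behavior that has zero set $E$ and is homotopic to gradient play.

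Choose disjoint closed coordinate unit balls centered at the critical points, and let $\Delta$ be their union. Let $\mu$ be a smooth positive density on $M$ that is Lebesgue measure in these coordinates. By (A5), we may prescribe near each ball any field that vanishes only at the center, with the same index as gradient play, and extend these to a field $X'$ homotopic to gradient play. Since $m\geq3$, there are invertible linear fields with either sign of determinant and with zero or positive trace.

\emph{Claim.} Let $q$ be a smooth function with $\int_Mq\,d\mu=0$ and $q=\dv X'$ near $\Delta$. Then there is a field $X$, homotopic to $X'$ on $\Mo$, with $X=X'$ near $\Delta$ and $\dv X=q$.

The function $q-\dv X'$ has zero integral and compact support in the connected manifold $M\setminus\Delta$. So it is the divergence of a field compactly supported there. Adding that field to $X'$ gives $X''$ with $\dv X''=q$ and $X''=X'$ near $\Delta$. We seek $X=X''+\dv\beta$, where $\beta$ is a bivector field vanishing near $\Delta$. Here $(\dv\beta)^a=\sum_b\partial_b\beta^{ab}$ in any coordinates in which $\mu$ is Lebesgue measure, so $\dv\beta$ is divergence--free.

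The condition $X''+\dv\beta\neq0$ defines an open set of $1$--jets of $\beta$ over $\Mo$. On a principal subspace with covector $\xi$, the vector $\dv\beta$ ranges over a translate of $\ker\xi$. The excluded set is therefore empty or an affine subspace of codimension $m-1\geq2$, and the condition is ample. Since $\dv\beta$ is a surjective linear function of the $1$--jet, there is a section of the jet bundle, zero near $\Delta$, on which $X''+\dv\beta$ takes the value $X'$. Now (A6) proves the claim.

For (ii), take $X'$ linear with zero trace near each ball, and $q=0$. Then $X$ preserves $\mu$, and the Poincar\'e recurrence theorem applies.

For (i), near the ball $\Delta_p$ around $p$ take $X'(x)=-a(|x|)x$. Here $a>0$ is smooth, equals $1$ near $0$, and equals $r^{-m-1}$ near $r=1$. Then $p$ is asymptotically stable and attracts $\Delta_p$. Also $\int_{\Delta_p}\dv X'\,d\mu<0$, while $\dv X'=|x|^{-m-1}>0$ near $\partial\Delta_p$. Near the other balls take linear fields with positive trace, so small that $\int_\Delta\dv X'\,d\mu<0$. We can then choose $q$ as in the claim with $q>0$ outside the interior of $\Delta_p$.

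Let $X$ be given by the claim, and let $\Sigma$ be the set of points whose forward orbits never enter the interior of $\Delta_p$. This set is compact and forward invariant, and $\dv X>0$ on it. If $\mu(\Sigma)>0$, the time--one map would strictly increase the measure of $\Sigma$ while mapping it into itself. So $\mu(\Sigma)=0$, and every point outside $\Sigma$ converges to $p$.
\end{IEEEproof}

Finally, we show that multidimensional strategies are essential. A scalar player's coordinate is monotone along improvement paths in a small open set, so local controllability fails if some $m_i=1$ and $Z\ne M$. Theorem~\ref{thm:index} itself then fails on an open set of games, by a monotonicity argument familiar from games with strategic complements (compare~\cite{EE}).

\begin{example}[Scalar Strategies]
\label{ex:scalar}
Let $n\geq4$, $M_i=\R$, and $f_i=\frac12u_i^2-u_i\sum_{j\neq i}a_{ij}u_j$. Take $a_{12}=a_{21}=a_{34}=a_{43}=2$, and let the other off--diagonal entries of $A=(a_{ij})$ be small and positive, with $a_{ii}=0$. The origin is a differential Nash equilibrium, and $\det D\omega=\det(I-A)$ is close to $9$. The Perron eigenvector $v>0$ of $A$ has eigenvalue greater than $1$, so $(I-A)v<0$ componentwise.

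Every $C^2$--close game has a nearby differential Nash equilibrium $p$ of index $+1$. Near $p$, the functions $w_i=D_if_i$ are coordinates, $D^2_{ij}f_i<0$ for $i\neq j$, and $w(p+sv)<0$ for small $s>0$. Let $Y$ be any improvement dynamic. On the orthant $\{w\leq0\}$ we have $Y\geq0$. On its face $\{w_i=0\}$ we have $Y_i=0$, and hence $\dot w_i=\sum_{j\neq i}D^2_{ij}f_i\,Y_j\leq0$. The orthant is therefore forward invariant near $p$. The trajectory from $p+sv$ has non--decreasing coordinates as long as it stays near $p$. So $p$ is not asymptotically stable.\exend
\end{example}

\section{Discussion}
\label{sec:discussion}

The differential game form describes local Nash equilibria without reference to a metric. We have determined what it says about learning without reference to a metric. For a generic game satisfying~\eqref{eq:dim}, it fixes the rest points and a homotopy class, and every phase portrait compatible with these data occurs. Any finer prediction about such a game must use more than the fact that every player moves downhill. For a planner, the same result means that advice alone can select any equilibrium of index $+1$.

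The results have limits. The metrics depend on the whole strategy profile and are designed with knowledge of all the costs, so there is no conflict with impossibility results for uncoupled dynamics~\cite{HM}. The construction gives no bound on their condition numbers, and the dynamics of Corollary~\ref{cor:top} may approach an equilibrium slowly. We do not know which phase portraits occur when each $g_i$ depends only on $u_i$. We also do not know whether Theorem~\ref{thm:main} holds for two players with two dimensions each. There the cross--section of a flow box is three--dimensional, and the arc $\gamma$ in Proposition~\ref{prop:shear} may be knotted.

\appendix[Mathematical Preliminaries]

We collect here the standard results used above.

\emph{(A1) Transversality}~\cite{GG,Hirsch}. Fix countably many submanifolds of a jet bundle, or of a multijet bundle formed over tuples of distinct points. The maps or sections whose jets are transverse to all of them form a residual, hence dense, set in the Whitney $C^\infty$ topology. Transversality means avoidance when the codimension exceeds the dimension of the manifold of points or tuples. In an ordinary jet bundle, avoidance of a closed set and transversality to a closed submanifold are open conditions. Diffeomorphisms form an open set of maps. The closure of a semialgebraic set is semialgebraic of the same dimension, and is a finite union of submanifolds~\cite{BCR}.

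\emph{(A2) Arcs}~\cite{Hirsch}. If $k\geq3$, a smooth map of a compact interval into $\R^k$ can be $C^1$--approximated by embeddings. If $k\geq4$, a smooth homotopy between two such embeddings can be $C^1$--approximated by a homotopy through embeddings with the same ends. Indeed, a double point imposes $k$ equations on three parameters, and a zero of the derivative imposes $k$ equations on two. Suppose that a homotopy through embeddings lies in an open set $T$ and has speed less than $\delta$. Extending its velocity field and cutting it off near the moving arc gives an isotopy of $\R^k$ that induces the homotopy, is supported in $T$, and has speed at most $\delta$.

\emph{(A3) Paths in a cone field.} Let $K$ be an open subset of a tangent bundle whose fibers are convex cones. Paths with velocity in $K$ are stable under $C^1$--small perturbations. So the set of points reachable from a given point within an open set is open, and so is the set of points that can reach it. A corner between two such paths can be rounded by local averaging in a chart, with an arbitrarily small uniform change, because the cones are open and convex. So reachability is transitive. Under (B3), every continuous path in $B\setminus S$ defined on a compact interval is a uniform limit of paths with velocity in $K$. To see this, subdivide the path, join consecutive subdivision points within small balls, and round the corners.

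\emph{(A4) Orbit theorem}~\cite{Sussmann}. Given a family of smooth vector fields, the set of points reachable from $u$ by finitely many arcs of their flows, in either time direction, is an immersed submanifold. Its tangent space at $u$ contains the values of the fields and of all their iterated brackets.

\emph{(A5) Degree and index.} Two maps $S^{m-1}\to S^{m-1}$ are homotopic if and only if they have the same degree~\cite{Hirsch}. For $m\ge3$, it follows that maps from a finite wedge of $(m-1)$--spheres to $S^{m-1}$ are classified by their degrees on the spheres. If an isolated zero of a smooth vector field $Y$ is asymptotically stable, then $-Y$ has index $+1$ there~\cite[\S52]{KZ}.

\emph{(A6) Convex integration}~\cite{Gromov},~\cite[Ch.~18]{EM}. Let $\mathcal R$ be an open subset of the bundle of $1$--jets of sections of a vector bundle. A \emph{principal subspace} is obtained from one jet by adding $\xi\otimes b$ to its derivative, where $\xi\ne0$ is a fixed covector and $b$ ranges over the fiber. The set $\mathcal R$ is \emph{ample} if every path component of its intersection with a principal subspace has the whole subspace as its convex hull. Suppose that $\mathcal R$ is ample, and that a continuous section of $\mathcal R$ coincides with the $1$--jet of a smooth section near a closed set. Then it is homotopic through sections of $\mathcal R$, by a homotopy stationary near that set, to the $1$--jet of a smooth section.

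\end{document}
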